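# Hybrid extragradient algorithms for equilibrium and fixed point problems with a positive fraction of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study a measurable family of problems on different subsets of a separable Hilbert space, indexed by a probability space. Each is a pseudomonotone equilibrium problem, with a weakly continuous Lipschitz-type bifunction, or a fixed point problem of a nonself-nonexpansive mapping. We assume only that some point solves all but a given fraction $\beta<1$ of them. A randomized algorithm converges strongly, almost surely, to the nearest such point whenever that point is unique. Uniqueness holds if $\beta=0$, and it holds almost surely after an arbitrarily small random perturbation of the starting point. Let $D$ be the distance to that point and $\kappa=\max\{1,D/\varepsilon\}$. With high probability, residual $\varepsilon$ is reached for all but a fraction $\delta>\beta$ of the problems after
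$$\operatorname{poly}(\kappa/\delta)\,\Big(\frac{\delta^2}{\delta^2-\beta^2}\Big)^{O(\kappa^2)}$$
evaluations. In infinite dimension, for $\delta\le1/6$ and $\kappa\ge5$, the exponent is optimal up to an absolute constant among all randomized methods.

## 1. INTRODUCTION

Let $U$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:U\times U\to\mathbb R$ vanish on the diagonal. The equilibrium problem asks for an element of
$$EP(f)=\{x\in U: f(x,y)\ge0,\ \forall y\in U\}.$$

In 2008, Tran, Dung and Nguyen [2] treated pseudomonotone bifunctions by the extragradient step $u\mapsto z$, where
$$y=\operatorname*{argmin}_{v\in U}\{\rho f(u,v)+\tfrac12\|v-u\|^2\},\qquad z=\operatorname*{argmin}_{v\in U}\{\rho f(y,v)+\tfrac12\|v-u\|^2\}.\tag{1.1}$$
Anh [3] combined this step with a nonexpansive mapping. Hieu, Muu and Anh [4] applied it to finite families in parallel, followed by the hybrid projection of Haugazeau [5].

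In [1], the bifunctions $f_i$ and the nonself-nonexpansive mappings $S_j$ are defined on different subsets. The main result [1, Theorem 3.5] gives strong convergence to the projection of the starting point onto
$$\mathcal F=\bigcap_{i=1}^N EP(f_i)\cap\bigcap_{j=1}^M \operatorname{Fix}(S_j),$$
provided $\mathcal F\ne\emptyset$. Other works weaken monotonicity and continuity [6], or treat countable families [7] and measurable families of convex sets [8]. The assumption $\mathcal F\neq\emptyset$, however, can be destroyed by a single wrong problem.

On the other hand, outliers have been studied under additional structure. Quantile methods [9] concern linear systems. The exact fault-tolerant results of [10, 11] require redundancy. The sampling bounds of [12] depend on the dimension. Ding [13] gives approximation algorithms for enclosing balls and related shapes.

The closest quantitative results concern learning half-spaces with margin $1/\kappa$, with error $\alpha$ times the optimal margin error. The exponent $(\kappa/\alpha)^2$ appears in Birnbaum and Shalev-Shwartz [14], whose output is not a half-space. Diakonikolas, Kane and Manurangsi [15] output a half-space, with additional logarithmic factors in the exponent; their lower bounds rest on complexity hypotheses. In these works one sample reveals an entire linear constraint. One evaluation of an equilibrium problem reveals only a cut of its solution set.

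In this paper, we extend the main theorem of [1] to measurable families in which a fraction $\beta<1$ of the problems, possibly a majority, is inconsistent with the rest. No redundancy or error bound is assumed. Theorem 3.7 gives almost sure strong convergence under the uniqueness condition stated in the abstract. Theorem 3.6 bounds the cost independently of the dimension and of the size of the family, with no logarithmic loss in the exponent. Theorem 3.8 gives an unconditional lower bound with the same exponent, up to a constant, in the range stated above. We do not optimize the constants or the polynomial factor.

Our algorithm uses two kinds of trials. The first cuts with a randomly chosen violated constraint, an idea used for half-spaces in [16]. The second, which is the main new ingredient, discards problems by correlated Gaussian scores. It was suggested by Eldan's stochastic localization [17].

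## 2. PRELIMINARIES

Throughout, $H$ is separable with orthonormal basis $\{e_j\}$. We use the conditions of [1]:

(i) $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$;

(ii) $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ on $U$, for some $c_1,c_2>0$;

(iii) each $f(x,\cdot)$ is convex and subdifferentiable;

(iv) $f$ is jointly weakly continuous.

**Lemma 2.1** ([3]; see [1, Lemma 2.4]). *Assume (i)–(iv), $u\in U$ and $\rho>0$. The points (1.1) satisfy*
$$\rho[f(u,v)-f(u,y)]\ge\langle y-u,y-v\rangle,\quad\forall v\in U,$$
$$\|z-p\|^2\le\|u-p\|^2-(1-2\rho c_1)\|u-y\|^2-(1-2\rho c_2)\|y-z\|^2,\quad\forall p\in EP(f).$$

The first inequality is the optimality condition for $y$, so it also holds when $EP(f)=\emptyset$.

By a *problem* on $U$ we mean one of the following. For $x\in H$, write $u=P_Ux$.

- A bifunction satisfying (i)–(iv), with $0<\rho<\min\{\frac1{2c_1},\frac1{2c_2}\}$. We put $F=EP(f)$, $Tx=z$ and
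$$r(x)=\big(\|x-u\|^2+(1-2\rho c_1)\|u-y\|^2+(1-2\rho c_2)\|y-z\|^2\big)^{1/2}.$$
- A nonexpansive mapping $S:U\to H$. We put $F=\operatorname{Fix}(S)$, $Tx=\frac12(u+Su)$ and
$$r(x)=\big(\|x-u\|^2+\tfrac14\|u-Su\|^2\big)^{1/2}.$$

Let $g(x)=(Tx-x)/\|Tx-x\|$, with $g(x)=0$ if $Tx=x$. An *evaluation* is the computation of these quantities for one problem at one point.

**Lemma 2.2.** *(a) For $p\in F$ and $x\in H$,*
$$\langle g(x),p-x\rangle\ge r(x).\tag{2.1}$$
*(b) If $x_k\rightharpoonup x$ and $r(x_k)\to0$, then $x\in F$.*

*In particular, $F=\{x:r(x)=0\}$, and this set is closed and convex.*

*Proof.* (a) We have $\|u-p\|^2\le\|x-p\|^2-\|x-u\|^2$. Combining this with Lemma 2.1, or with the parallelogram law in the case of a mapping, gives
$$\|Tx-p\|^2\le\|x-p\|^2-r(x)^2.$$
If $Tx=x$, then $r(x)=0$. Otherwise (2.1) follows from
$$2\langle Tx-x,p-x\rangle\ge\|Tx-x\|^2+r(x)^2\ge2r(x)\|Tx-x\|.$$

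(b) The points $u_k=P_Ux_k$ converge weakly to $x$, so $x\in U$. For a bifunction, $\|u_k-y_k\|\to0$. By (iv), the first inequality of Lemma 2.1 gives $f(x,v)\ge0$ in the limit. For a mapping, $\|u_k-Su_k\|\to0$, and the demiclosedness principle gives $Sx=x$.

Taking $x=p$ in (a) and a constant sequence in (b) shows that $F=\{r=0\}$. Consequently, $F$ is the set of all $p$ satisfying (2.1) for every $x$, which is closed and convex. ∎

Let $(\Omega,\mu)$ be a probability space. Each $\omega\in\Omega$ carries a problem with data $U_\omega,F_\omega,r_\omega,g_\omega$. We assume that $r_\omega(x)$ and $g_\omega(x)$ are jointly measurable in $(\omega,x)$, and that we can sample from $\mu$. The numbers $c_1,c_2,\rho$ may depend on $\omega$ without uniform bounds. Define
$$v_\varepsilon(x)=\mu\{\omega:r_\omega(x)>\varepsilon\},\qquad \Sigma_\beta=\{x:\mu\{\omega:x\notin F_\omega\}\le\beta\}.$$
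We call $x$ an *$(\varepsilon,\delta)$-solution* if $v_\varepsilon(x)\le\delta$. The set $\Sigma_0$ is convex, but $\Sigma_\beta$ need not even be a countable union of convex sets (Example 4.1).

**Lemma 2.3.** *If $x_k\rightharpoonup x$, $0\le\varepsilon_k\to0$ and $\limsup_k v_{\varepsilon_k}(x_k)\le\beta$, then $x\in\Sigma_\beta$.*

*Proof.* If $x\notin F_\omega$, Lemma 2.2(b) shows that $r_\omega(x_k)>\varepsilon_k$ for all large $k$. Apply Fatou's lemma. ∎

Thus $\Sigma_\beta$ is weakly sequentially closed. If it is nonempty, every point of $H$ has a nearest point in it. The next fact is classical, and its proof uses Asplund's convex function [18].

**Lemma 2.4.** *Let $\Sigma_\beta\neq\emptyset$, $\hat x\in H$ and $\theta>0$. Let $\xi_j$ be independent and uniform on $[-1,1]$. Almost surely,*
$$x_0=\hat x+\theta\sum_{j\ge1}2^{-j}\xi_je_j\tag{2.2}$$
*has a unique nearest point in $\Sigma_\beta$.*

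*Proof.* The function
$$\phi(a)=\tfrac12\|a\|^2-\tfrac12\operatorname{dist}(a,\Sigma_\beta)^2=\sup_{p\in\Sigma_\beta}\{\langle a,p\rangle-\tfrac12\|p\|^2\}$$
is continuous and convex. Every nearest point to $a$ is a subgradient of $\phi$ at $a$. On each line parallel to $e_j$, the derivative of $\phi$ along $e_j$ exists outside a countable set. By Fubini's theorem, all these derivatives exist at $x_0$ almost surely. They determine every coordinate of a nearest point. ∎

## 3. MAIN RESULTS

Fix $\beta\in[0,1)$ with $\Sigma_\beta\ne\emptyset$, and fix $x_0\in H$. Put $D=\operatorname{dist}(x_0,\Sigma_\beta)$; the algorithm does not use this number. For $\varepsilon>0$, $\delta\in(\beta,1)$ and an integer $q\ge1$, write
$$\tau=\frac\beta\delta,\qquad\Gamma=\frac1{1-\tau^2},\qquad\gamma=\frac{\beta+\delta}2,\qquad B_q=\{x:\|x-x_0\|\le q\varepsilon\}.$$
Each of the following two procedures returns the list of the points $w_t$ that it generates.

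**Procedure 3.1.** (Hybrid Trial) Set $w_0=x_0$. For $t=0,\dots,q^2-1$, do the following.

**Step 1** Draw independent indices from $\mu$ until one, $\omega$, satisfies $r_\omega(w_t)>\varepsilon$. Stop the trial if none is found in $\lceil\gamma^{-1}\ln(2q^2)\rceil$ draws.

**Step 2** Construct
$$C_t=\{v:\langle g_\omega(w_t),v-w_t\rangle\ge r_\omega(w_t)\},\qquad Q_t=\{v:\langle x_0-w_t,v-w_t\rangle\le0\}.$$
Stop if $C_t\cap Q_t=\emptyset$. Otherwise set $w_{t+1}=P_{C_t\cap Q_t}x_0$.

**Procedure 3.2.** (Gaussian Trial) Put
$$n=\lceil48q^2/\delta\rceil,\qquad\lambda=\frac{64\tau}{\varepsilon\sqrt n}.$$
Take independent standard normal variables $\zeta_{t,j}$, and let $\zeta_t(g)=\sum_j\zeta_{t,j}\langle g,e_j\rangle$, with value $0$ where the series diverges. Set $w_1=x_0$ and $s_1\equiv0$. For $t=1,\dots,n$, do the following.

**Step 1** Define, for $\omega\in\Omega$,
$$\chi_t(\omega)=\mathbf 1\{r_\omega(w_t)>\varepsilon\text{ and }s_t(\omega)>-\sqrt n\},$$
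$$s_{t+1}(\omega)=s_t(\omega)+\chi_t(\omega)\big[\zeta_t(g_\omega(w_t))-\lambda\langle g_\omega(w_t),w_t-x_0\rangle\big].$$

**Step 2** Draw a fresh index $\omega_t$ from $\mu$ and set
$$w_{t+1}=P_{B_q}\big(w_t+\varepsilon\chi_t(\omega_t)g_{\omega_t}(w_t)\big).$$

A problem whose score $s_t$ falls to $-\sqrt n$ or below is thus ignored for the rest of the trial. Only $\chi_t(\omega_t)$ has to be computed, by evaluating problem $\omega_t$ at $w_1,\dots,w_t$. Hence the trial uses at most $n^2$ evaluations.

**Algorithm 3.3.** (Parallel Sampled Hybrid-Extragradient Method)

**Step 0** Choose $0<\varepsilon_k\to0$, $\delta_k\in(\beta,1)$ with $\delta_k\to\beta$, and $\sigma_k\in(0,\frac12]$ with $\sum_k\sigma_k<\infty$. Set $k=1$.

**Step 1** Begin stage $k$ with $(\varepsilon,\delta,\sigma)=(\varepsilon_k,\delta_k,\sigma_k)$ and $q=1$.

**Step 2** Run $\lceil4\Gamma^{4096q^2}\ln(2/\sigma)\rceil$ independent trials in parallel. Use Gaussian trials if $0<\tau\le1/48$, and hybrid trials otherwise.

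**Step 3** Test each listed point $w\in B_q$. The $j$th test of the stage draws $\lceil8(\delta-\beta)^{-2}\ln(4j^2/\sigma)\rceil$ fresh indices. It accepts $w$ if the proportion with $r_\omega(w)>\varepsilon$ is at most $(\gamma+\delta)/2$.

**Step 4** If no point is accepted, double $q$ and go to Step 2. Otherwise let $x_k$ be the accepted point nearest to $x_0$, taking the first in case of a tie. Increase $k$ by one and go to Step 1.

In the next two lemmas, $p$ is a nearest point of $\Sigma_\beta$ to $x_0$ and $G=\{\omega:p\in F_\omega\}$. Thus $\mu(\Omega\setminus G)\le\beta$. A point $w$ is called *good* if $v_\varepsilon(w)\le\gamma$.

**Lemma 3.4.** *If $q\varepsilon\ge D$, a hybrid trial lists a good point $w$ with $\|w-x_0\|\le D$ with probability at least*
$$\frac12\Big(\frac{1-\tau}{1+\tau}\Big)^{q^2}.$$
*If $\tau=0$ or $\tau>1/48$, this is at least $\frac12\Gamma^{-96q^2}$.*

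*Proof.* Call $w_t$ *valid* if it is defined and $\langle x_0-w_t,p-w_t\rangle\le0$. A valid point satisfies $\|w_t-x_0\|\le D$, and $w_0$ is valid. Whenever $w_{t+1}$ is defined, it lies in $C_t\cap Q_t$, so
$$\|w_{t+1}-x_0\|^2\ge\|w_t-x_0\|^2+\|w_{t+1}-w_t\|^2>\|w_t-x_0\|^2+\varepsilon^2.$$
Hence $w_{q^2}$ cannot be valid.

Condition on the history up to a valid point $w_t$ that is not good. Step 1 finds an index with probability at least $1-1/(2q^2)$. The law of that index is $\mu$ conditioned on a set of measure greater than $\gamma$. It therefore belongs to $G$ with probability at least
$$1-\frac\beta\gamma=\frac{1-\tau}{1+\tau}.$$
In that case $p\in C_t\cap Q_t$ by (2.1), so $w_{t+1}$ is valid.

Let $E_t$ be the event that $w_t$ is valid or that some earlier point is both valid and good. We have shown that
$$\mathbb P(E_{t+1}\mid E_t)\ge\Big(1-\frac1{2q^2}\Big)\frac{1-\tau}{1+\tau}.$$
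On $E_{q^2}$ a valid good point is listed. Bernoulli's inequality gives the first claim.

The second claim is clear for $\tau=0$. For $\tau>0$, comparison of power series gives $\ln\frac{1+\tau}{1-\tau}\le\frac2\tau\ln\Gamma$. ∎

**Lemma 3.5.** *If $q\varepsilon\ge D$ and $0<\tau\le1/48$, a Gaussian trial lists a good point of $B_q$ with probability at least $\frac14\Gamma^{-4096q^2}$.*

*Proof.* Translate so that $x_0=0$. Define a probability measure $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(\lambda\sum_{t=1}^n\zeta_t(p)-\frac{n\lambda^2D^2}2\Big).$$
By the Cameron–Martin formula, under $\mathbb Q$ the variables $\zeta_{t,j}$ are independent and normal, with means $\lambda\langle p,e_j\rangle$ and variance one. The indices $\omega_t$ keep their joint law and remain independent of these variables. Moreover,
$$\mathbb E_{\mathbb P}\Big[\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\Big]=e^{n\lambda^2D^2}\le e^{4096\tau^2q^2}\le\Gamma^{4096q^2}.\tag{3.1}$$
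Below, $\mathbb E$ denotes expectation under $\mathbb Q$, and sums run over $1\le t\le n$.

Fix $\omega$ and put
$$a_t=\langle g_\omega(w_t),p-w_t\rangle,\qquad Z_t=\zeta_t(g_\omega(w_t))-\lambda\langle g_\omega(w_t),p\rangle.$$
The quantities $w_t,\chi_t,a_t$ are determined by the variables $\zeta_{u,j},\omega_u$ with $u<t$. Given these variables, $Z_t$ is a centered normal variable of variance at most one. Also $|a_t|\le2q\varepsilon$, and
$$s_{n+1}=\sum\chi_tZ_t+\lambda\sum\chi_ta_t.\tag{3.2}$$
The first sum has mean zero and second moment at most $\mathbb E\sum\chi_t$.

First, we bound the probability of discarding an index $\omega\in G$. By (2.1), $\chi_ta_t\ge\varepsilon\chi_t\ge0$. Thus (3.2) and Chebyshev's inequality give
$$\mathbb Q\big(s_{n+1}(\omega)\le-\sqrt n\big)\le\frac1n\,\mathbb E\sum\chi_t(\omega),\qquad\omega\in G.\tag{3.3}$$

Next, we bound the harm done by an arbitrary index. The score is constant after its first entry into $(-\infty,-\sqrt n]$. Hence
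$$s_{n+1}\ge-\sqrt n-\max_t|Z_t|-2\lambda q\varepsilon.$$
Since $\mathbb E\max_t|Z_t|\le(\sum\mathbb EZ_t^2)^{1/2}\le\sqrt n$, taking expectations in (3.2) gives
$$\mathbb E\sum\chi_ta_t\ge-\frac{2\sqrt n}\lambda-2q\varepsilon=-\frac{\varepsilon n}{32\tau}-2q\varepsilon.\tag{3.4}$$

Now $p\in B_q$, so Step 2 implies
$$\|w_{t+1}-p\|^2\le\|w_t-p\|^2-2\varepsilon\chi_t(\omega_t)a_t(\omega_t)+\varepsilon^2\chi_t(\omega_t).$$
Sum these inequalities and take expectations. As $\omega_t$ is independent of the past,
$$\int_\Omega\mathbb E\sum\chi_ta_t\,d\mu\le\frac{\varepsilon q^2}2+\frac\varepsilon2\int_\Omega\mathbb E\sum\chi_t\,d\mu.$$
Put $X=\frac1n\int_G\mathbb E\sum\chi_t\,d\mu$. Using $\chi_ta_t\ge\varepsilon\chi_t$ on $G$ and (3.4) outside $G$, we obtain
$$\varepsilon nX-\frac{\varepsilon n\delta}{32}-2\beta q\varepsilon\le\frac{\varepsilon q^2}2+\frac{\varepsilon n}2(X+\beta).$$
Since $\beta\le\delta/48$ and $n\ge48q^2/\delta$,
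$$X\le\beta+\frac\delta{16}+\frac{q^2+4\beta q}n\le\beta+\frac{3\delta}{32}.$$

If $r_\omega(w_t)>\varepsilon$, then $\chi_t(\omega)=1$ or $s_{n+1}(\omega)\le-\sqrt n$. Therefore (3.3) yields
$$\mathbb E\Big[\frac1n\sum v_\varepsilon(w_t)\Big]\le\beta+2X\le3\beta+\frac{3\delta}{16}\le\frac\delta4.$$
Let $A$ be the event that $v_\varepsilon(w_t)\le\delta/2$ for some $t$. On $A$ a good point is listed, and Markov's inequality gives $\mathbb Q(A)\ge\frac12$. By the Cauchy–Schwarz inequality and (3.1),
$$\tfrac14\le\mathbb Q(A)^2\le\mathbb P(A)\,\Gamma^{4096q^2}.\qquad∎$$

**Theorem 3.6.** *Consider one stage of Algorithm 3.3, with any $\varepsilon>0$, $\delta\in(\beta,1)$ and $\sigma\in(0,\frac12]$. Put $\kappa=\max\{1,D/\varepsilon\}$. The stage ends almost surely. With probability at least $1-\sigma$, the following statements hold together.*

*(a) Its output $x$ is an $(\varepsilon,\delta)$-solution.*

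*(b) $\|x-x_0\|\le\max\{\varepsilon,2D\}$, and $\|x-x_0\|\le D$ if hybrid trials are used.*

*(c) For an absolute constant $C$, the number of evaluations is at most*
$$C\Big(\frac\kappa\delta\Big)^4\ln^2\Big(\frac2\sigma\Big)\Big(\frac{\delta^2}{\delta^2-\beta^2}\Big)^{C\kappa^2}.$$

*Proof.* Say that a test errs if it rejects a good point or accepts a point with $v_\varepsilon>\delta$. Its threshold is at distance $(\delta-\beta)/4$ from both $\gamma$ and $\delta$. By Hoeffding's inequality, the $j$th test errs with conditional probability at most $\sigma/(4j^2)$. So the probability that some test errs is less than $\sigma/2$.

Let $q^*$ be the least of $1,2,4,\dots$ with $q^*\varepsilon\ge D$. Whenever Step 2 is executed with $q\ge q^*$, it lists a point as in Lemma 3.4 or Lemma 3.5 with conditional probability at least $1-\sigma/2$. The first such point is accepted with conditional probability at least $7/8$. Hence the stage ends almost surely.

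With probability at least $1-\sigma$, no test errs and the level $q^*$, if it is reached, lists such a point. On this event (a) holds, and the stage ends with $q\le q^*$. If $q<q^*$, then $\|x-x_0\|\le q\varepsilon<D$. If $q=q^*$, then (b) follows from $q^*\varepsilon\le\max\{\varepsilon,2D\}$, Lemma 3.4 and the choice in Step 4.

For (c), put $\ell=\ln(2/\sigma)$ and $Y=\Gamma^{16384\kappa^2}$. Since $q^*\le2\kappa$, each level has $O(\ell Y)$ trials. Each trial lists $O(q^2/\delta)$ points and uses $O(q^4/\delta^2)$ evaluations. Summing over the levels, the trials use $O(\kappa^4\delta^{-2}\ell Y)$ evaluations, and there are $J=O(\kappa^2\delta^{-1}\ell Y)$ tests.

Finally, $(\delta-\beta)^{-1}\le2\Gamma/\delta$. Hence the tests use
$$O\big(J\,\Gamma^2\delta^{-2}(\ell+\ln J)\big)=O\big(\kappa^4\delta^{-4}\ell^2\Gamma^2Y^2\big)$$
evaluations. ∎

**Theorem 3.7.** *Assume $\Sigma_\beta\ne\emptyset$, and let $\{x_k\}$ be generated by Algorithm 3.3. Almost surely, every subsequence has a further subsequence converging strongly to a nearest point of $\Sigma_\beta$ to $x_0$. In particular:*

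*(a) If that nearest point is unique, then $x_k\to P_{\Sigma_\beta}x_0$ strongly, almost surely. For $\beta=0$, this holds for every $x_0$.*

*(b) If $x_0$ is drawn independently according to (2.2), then $\{x_k\}$ almost surely converges strongly to a point $x^*\in\Sigma_\beta$ with*
$$\|x^*-\hat x\|\le\operatorname{dist}(\hat x,\Sigma_\beta)+2\theta.$$

*Proof.* Either $\beta=0$ or $\beta/\delta_k\to1$. Thus all sufficiently late stages use hybrid trials. By Theorem 3.6 and the Borel–Cantelli lemma, almost surely
$$v_{\varepsilon_k}(x_k)\le\delta_k\quad\text{and}\quad\|x_k-x_0\|\le D$$
for all large $k$. Every subsequence then has a further subsequence $x_{k_i}\rightharpoonup\bar x$, and $\bar x\in\Sigma_\beta$ by Lemma 2.3. Hence
$$D\le\|\bar x-x_0\|\le\liminf_i\|x_{k_i}-x_0\|\le\limsup_i\|x_{k_i}-x_0\|\le D.$$
So $\bar x$ is a nearest point. Convergence of the norms makes the convergence strong.

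Part (a) follows, the case $\beta=0$ because $\Sigma_0$ is closed and convex. Part (b) follows from (a), Lemma 2.4 and $\|x_0-\hat x\|\le\theta$. ∎

Next, we show that the exponential factor in Theorem 3.6 is necessary. The competing method may know $\mu$, and may choose indices and points adaptively. It learns about the problems through evaluations.

**Theorem 3.8.** *Let $H$ be infinite-dimensional, $0<\beta<\delta\le1/6$, $\varepsilon>0$ and $\kappa\ge5$. Suppose that, for every finite weighted family with $\operatorname{dist}(x_0,\Sigma_\beta)\le\kappa\varepsilon$, a randomized method uses at most $\mathcal N$ evaluations and returns an $(\varepsilon,\delta)$-solution with probability at least $2/3$. Then*
$$\mathcal N+1\ge\frac12\Big(\frac{\delta^2}{\delta^2-\beta^2}\Big)^{2^{-17}\kappa^2}.$$

*Proof.* We use only problems given by the inclusion $S:U\to H$, or equivalently by $f=0$ on $U$. For these, $F=U$, $r(x)=\operatorname{dist}(x,U)$, and an evaluation reveals only $P_Ux$. By translation and scaling, take $x_0=0$ and $\varepsilon=1$.

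The integers $m,n$ and the numbers $W,h>0$ will be chosen below. Take orthonormal vectors $e_{l,j}$, $1\le l\le n$, $1\le j\le m$. For $a\in\{1,\dots,m\}^n$, put
$$p_a=W\sum_le_{l,a_l}.$$
For a probability vector $\pi\in\mathbb R^m$, let $I(\pi)=\ln m+\sum_j\pi_j\ln\pi_j$. Define the nonempty compact convex set
$$K=\Big\{W\sum_{l,j}\pi_{l,j}e_{l,j}:\ \pi_1,\dots,\pi_n\text{ are probability vectors},\ \sum_lI(\pi_l)\le nh\Big\}.$$

The family indexed by $a$ has three parts:

- the set $K_a=\operatorname{conv}(K\cup\{p_a\})$, with weight $1/2$;
- $mn$ half-spaces independent of $a$, with equal weights of total $\vartheta\le1/2$;
- the set $H$, with the remaining weight.

We shall arrange two properties.

(P1) $\|p_a\|\le\kappa$, and the half-spaces not containing $p_a$ have total weight at most $\beta$.

(P2) If $\operatorname{dist}(x,K)\le1$, the half-spaces at distance greater than $1$ from $x$ have total weight greater than $\delta$.

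We first show that these imply
$$\mathcal N+1\ge\tfrac23e^{nh}.\tag{3.5}$$
For $x\in H$, let
$$A_x=\{a:\langle x-P_Kx,p_a-P_Kx\rangle>0\}.$$
If $A_x\ne\emptyset$, the average of the points $p_a$, $a\in A_x$, satisfies the same strict inequality and so lies outside $K$. The vectors $\pi_l$ representing this average are the marginals of the uniform distribution on $A_x$. By subadditivity of entropy,
$$nh<\sum_lI(\pi_l)\le n\ln m-\ln|A_x|.$$
Thus $|A_x|\le e^{-nh}m^n$ for every $x$. For $a\notin A_x$, the characterization of projections gives $P_{K_a}x=P_Kx$.

Fix the random choices of the method, and run it for at most $\mathcal N$ evaluations with $K$ in place of $K_a$. Consider the points evaluated and the output, if there is one. Suppose that $a$ lies in none of the corresponding sets $A_x$. Then the run on family $a$ is identical, and its output $x$ satisfies $\operatorname{dist}(x,K_a)=\operatorname{dist}(x,K)$. If this distance exceeds $1$, then $v_1(x)\ge\frac12>\delta$. Otherwise $v_1(x)>\delta$ by (P2).

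Hence, for uniformly random $a$, the method succeeds with probability at most $(\mathcal N+1)e^{-nh}$. Every family is admissible by (P1), so (3.5) follows. It is also trivially true when $n=0$.

*Case 1: $\tau\le63/64$.* Choose
$$m=\lceil3/\tau\rceil,\quad W=4m,\quad n=\lfloor\kappa^2/W^2\rfloor,\quad h=\tfrac18,\quad\vartheta=3\delta,$$
and the half-spaces $\langle x,e_{l,j}\rangle\le0$. The point $p_a$ violates weight $\vartheta/m\le\beta$, which gives (P1).

For a point of $K$, let $\varphi_l$ be the proportion of indices $j$ with $\pi_{l,j}\le1/(2m)$. The total variation distance from $\pi_l$ to the uniform vector is at least $\varphi_l/2$. Pinsker's inequality gives $I(\pi_l)\ge\varphi_l^2/2$. So the average of the $\varphi_l$ is at most $\sqrt{2h}=1/2$, and at least half of the $mn$ coordinates of the point exceed $2$. At any point within distance $1$ of it, these coordinates exceed $1$. Since $\vartheta/2>\delta$, (P2) holds.

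Now $W\le16/\tau$, so $n\ge\kappa^2\tau^2/256-1$. By (3.5),
$$\mathcal N+1\ge\tfrac12e^{\kappa^2\tau^2/2048}.$$
The claim follows from $\ln\Gamma\le\tau^2/(1-\tau^2)\le64\tau^2$.

*Case 2: $\tau>63/64$.* Choose
$$m=\Big\lfloor\frac1{2(1-\tau)}\Big\rfloor\ge32,\quad W=5,\quad n=\lfloor\kappa^2/25\rfloor,\quad h=\tfrac15\ln m,\quad\vartheta=\frac{\beta m}{m-1},$$
and the half-spaces $\langle x,e_{l,j}\rangle\ge5$. The point $p_a$ violates weight exactly $\beta$, which gives (P1).

Let $x$ be within distance $1$ of a point of $K$ represented by $(\pi_l)$. If $x$ is within distance $1$ of the half-space $(l,j)$, then $\pi_{l,j}\ge3/5$. For each $l$ this can hold for at most one $j$, and it implies
$$I(\pi_l)\ge\tfrac35\ln m-\ln2\ge2h.$$
So there are at most $n/2$ such half-spaces. The others have weight at least
$$\vartheta\Big(1-\frac1{2m}\Big)=\beta\Big(1+\frac1{2m-2}\Big)>\delta,$$
because $2m-2<\tau/(1-\tau)$. This is (P2).

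Finally, $n\ge\kappa^2/50$ and $\Gamma\le2m+2\le m^2$. Hence $nh\ge\kappa^2\ln\Gamma/500$, and (3.5) gives the claim. ∎

**Corollary 3.9.** *Let $f_1,\dots,f_N$ and $S_1,\dots,S_M$ be problems as in Section 2, with equal weights. Suppose that some point solves all but at most $b$ of them, where $0\le b<N+M$. With $\beta=b/(N+M)$, Algorithm 3.3 converges strongly, almost surely, to the nearest such point to $x_0$, provided that point is unique. Its cost bound depends on $b,N,M$ only through $\beta$.*

For $b=0$, this gives the conclusion of [1, Theorem 3.5] almost surely, without common Lipschitz constants. In that case only hybrid trials occur and only countably many points can be visited, so separability and measurability need not be assumed.

**Corollary 3.10.** *Let $H$ be infinite-dimensional, fix $\delta\in(0,1/6]$, and let $\beta=\beta(\kappa)\in(0,\delta)$. As $\kappa\to\infty$, polynomially many evaluations in $\kappa$ suffice to find an $(\varepsilon,\delta)$-solution with probability at least $2/3$, for all families with $D\le\kappa\varepsilon$, if and only if*
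$$\beta=O\big(\sqrt{\ln\kappa}/\kappa\big).$$

*Proof.* By Theorem 3.6 with $\sigma=1/3$ and Theorem 3.8, a polynomial bound holds exactly when $\kappa^2\ln\Gamma=O(\ln\kappa)$. This is equivalent to $\tau^2=O(\kappa^{-2}\ln\kappa)$. ∎

**Remark 3.11.** Outside $G$, Lemmas 3.4 and 3.5 use only measurability and $\|g_\omega\|\le1$. Suppose that (2.1) holds for a point $p$ and all indices in a set of measure at least $1-\beta$. Then Theorem 3.6 holds with $D=\|p-x_0\|$, even if the remaining problems violate (i)–(iv) or nonexpansiveness and return arbitrary data of this form.

## 4. AN EXAMPLE

The following example is computed by hand; we report no machine experiments.

**Example 4.1.** Let $H=\mathbb R^2$, and let $\mu$ be uniform on the unit circle. On $U_\omega=\{x:\langle x,\omega\rangle\ge0\}$, define
$$f_\omega(x,y)=-\max\{0,1-\langle x,\omega\rangle\}\,\langle\omega,y-x\rangle.$$
Conditions (i)–(iv) hold with $c_1=c_2=\frac12$, and $F_\omega=\{x:\langle x,\omega\rangle\ge1\}$. We take $\rho=\frac12$. There is no common solution. The mean squared distance to the sets $F_\omega$ is minimized at the origin, which solves none of the problems.

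A point with $\|x\|\ge1$ solves the fraction $\pi^{-1}\arccos(1/\|x\|)$ of the problems. Hence
$$\Sigma_{2/3}=\{x:\|x\|\ge2\}.$$
A convex subset of this set contains at most one point of norm $2$, so the set is not a countable union of convex sets. For $0<\|x_0\|<2$, Theorem 3.7 shows that Algorithm 3.3 with $\beta=2/3$ converges almost surely to $2x_0/\|x_0\|$. The origin is the only starting point at which uniqueness fails.
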